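\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\conv}{conv}
\newcommand{\T}{^{\top}}
\newcommand{\wh}{\widehat}
\newcommand{\ep}{\epsilon}
\newcommand{\bK}{\widehat\beta^{KIQR0}}

\begin{document}
\title{\bf Integrating Prior Knowledge of Unknown Quality: Sharp Oracle Inequalities for Knowledge Integration Quantile Regression in Ultra-High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Knowledge Integration Quantile Regression (KIQR) fits a sparse conditional quantile while pulling the fitted values toward predictions from earlier studies. Its existing oracle inequality has three limitations: (1) it assumes that the prior is already accurate; (2) it requires a lower bound on the Huber smoothing parameter; (3) it understates the gain from a good prior. We remove both requirements and give matching upper and lower bounds on the error of KIQR. The upper bound holds simultaneously for all vectors of prior predictions, which may be nonlinear, partly corrupted, or computed from the same data. With $n$ subjects, $d$ covariates, $s$ nonzero coefficients and a prior weight of order $\sqrt{s\log(ed/s)/n}$, the error is at most a constant times $\min\{\delta,\sqrt{s\log(ed/s)/n}\}$, where $\delta$ is the unknown trimmed error of the prior. This rate is minimax optimal. Held-out data allow adaptation to $s$, whereas no estimator can adapt if the prior may depend arbitrarily on the whole sample. We also prove the oracle property of the SCAD version for arbitrary priors.
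\end{abstract}

\noindent{\bf Keywords:} Minimax rate; Oracle inequality; Prior information; Quantile regression; SCAD; Ultra-high dimensional data

\section{Introduction}

A cohort study of obesity may record hundreds of thousands of genetic variants on only a few thousand people. Large consortia have often studied the same trait, and their findings are a natural source of help. However, populations and phenotype definitions differ, and the analyst seldom knows how well those findings carry over. A method that uses them should gain when they are accurate and lose little when they are wrong.

Wang et al.\ (2024) proposed Knowledge Integration Quantile Regression (KIQR) for this setting. Following the prior LASSO of Jiang et al.\ (2016), it adds to the penalized quantile loss a second loss, with weight $\zeta$, between the fitted values and prior predictions. Both losses are smoothed with a Huber parameter $\gamma$. For an $s$-sparse target $\beta_0\in\mathbb R^d$ and penalty level $\lambda$, their Theorem~1 bounds the estimation error by $C\lambda\sqrt s$. It assumes that $\lambda$ dominates the gradient of the prior loss, and that the prior coefficients $\wh\beta^p$ and the smoothing satisfy
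\begin{equation}\label{eq:old}
\|\wh\beta^p-\beta_0\|\le c\gamma,\qquad \gamma\gg\sqrt{s\log(d\vee n)/n},\qquad \gamma\gg\lambda\sqrt s .
\end{equation}
These conditions exclude badly misspecified priors, and they exclude the unsmoothed check loss. The recent multi-prior LASSO of Xu et al.\ (2026), for generalized linear models, also places gradient conditions on its priors. Transfer learning (Li et al., 2022) and its quantile versions (Huang et al., 2022; Bai et al., 2024; Xing et al., 2026) work with individual-level data from the earlier studies, which KIQR does not need.

In this work we analyze KIQR for an arbitrary vector of prior predictions and any $\gamma\in[0,1]$ whose square is below the noise level. Write $\kappa=\zeta/(1-\zeta)$ and $r=\lambda\sqrt s$, and let $\delta$ be a trimmed root mean squared error of the prior. For $\lambda$ above the noise level, the error undergoes a transition at $\kappa\asymp r$. Below the transition it has order $r$, however good the prior is. Above it, the worst-case error has the exact order
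\begin{equation}\label{eq:R}
R(\delta)=\min\Big\{r+\kappa\min(1,\delta/\gamma),\ \ \delta+\gamma r/\kappa\Big\},
\end{equation}
as long as this quantity is below a small constant. In particular, the choice $\gamma=0$ and $\kappa\asymp r\asymp\sqrt{s\log(ed/s)/n}$ gives
\begin{equation}\label{eq:head}
\|\wh\beta-\beta_0\|\le C\min\Big\{\delta,\ \sqrt{s\log(ed/s)/n}\Big\}
\end{equation}
for all priors at once, without knowledge of $\delta$. We show that this rate is minimax optimal and determine when one can adapt to $s$. We also obtain the oracle property under the SCAD penalty for arbitrary priors.

Several earlier ideas are close to ours. Duan and Wang (2023) showed, in multi-task problems without sparsity, that an unsquared Euclidean penalty of size $\sqrt{d/n}$ does as well as the better of pooling and not pooling. Our starting point is that the prior loss of KIQR acts as such a penalty on approximately sparse vectors. Its tolerance of gross errors is the phenomenon established for sparse $L_1$ regression with Gaussian design by Karmalkar and Price (2019). Zhou (2026) obtained a rate of the same form as \eqref{eq:head} for nonparametric mean regression with a fixed black-box predictor, up to an additive validation cost. The bound \eqref{eq:head} has no additive term, uses no sample splitting and allows the prior to depend on the data. We know of no earlier two-sided result such as \eqref{eq:R}.

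Section~\ref{sec:KIQR} describes the estimators and their tuning. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their scope. All proofs are in the Supplementary Materials.

\section{Knowledge Integration Quantile Regression (KIQR)}\label{sec:KIQR}

\subsection{Model and Prior Knowledge}

We observe independent copies $(x_i,y_i)$, $i=1,\dots,n$, of $(x,y)\in\mathbb R^d\times\mathbb R$, where
\[
y=x\T\beta_0+\ep,\qquad P(\ep\le0\mid x)=\tau\in(0,1).
\]
An intercept may be one of the coordinates of $x$. Let $S$ be the support of $\beta_0$, and let $\beta_{\min}=\min_{j\in S}|\beta_{0j}|$. We write $\|\cdot\|$ for the Euclidean norm and put $\|u\|_n^2=n^{-1}\sum_i(x_i\T u)^2$. The vector $u_A$ equals $u$ on $A$ and zero elsewhere.

Prior knowledge is a vector $y^p\in\mathbb R^n$ whose $i$th entry predicts $x_i\T\beta_0$. It may come from published coefficients, from a nonlinear model, or from a preliminary fit to the present data in which a set $S_p$ of previously reported variables is not penalized. We make no assumption on how it was produced.

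\subsection{Approximation}

Fix $\gamma\in[0,1]$. For $\gamma>0$, let $g_\gamma(z)$ equal $z^2/(2\gamma)$ when $|z|\le\gamma$ and $|z|-\gamma/2$ otherwise. Let $g_0(z)=|z|$. The smoothed quantile loss is $\ell_\gamma(z)=\{g_\gamma(z)+(2\tau-1)z\}/2$, and $\ell_0$ is the check loss $\rho_\tau$. Put
\[
h_\gamma(\beta)=\frac1n\sum_{i=1}^n\ell_\gamma(y_i-x_i\T\beta),\qquad
h^p_\gamma(\beta)=\frac1n\sum_{i=1}^n\ell_\gamma(y_i^p-x_i\T\beta).
\]
After division by $1-\zeta$, the LASSO version of the estimator of Wang et al.\ (2024) is
\begin{equation}\label{eq:K0}
\bK\in\argmin_\beta\ h_\gamma(\beta)+\kappa h_\gamma^p(\beta)+\lambda\|\beta\|_1,\qquad \kappa=\frac{\zeta}{1-\zeta}\ge0 .
\end{equation}

The SCAD version (Fan and Li, 2001) uses the local linear approximation (LLA) of Zou and Li (2008). One LLA update from $\tilde\beta$ is
\begin{equation}\label{eq:LLA}
\wh\beta^{KIQR}\in\argmin_\beta\ h_\gamma(\beta)+\kappa h_\gamma^p(\beta)+\sum_jw_j|\beta_j|,\qquad
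w_j=\lambda\min\Big\{1,\frac{(a\nu-|\tilde\beta_j|)_+}{(a-1)\nu}\Big\},
\end{equation}
where $a>2$ is fixed. The usual SCAD weights have $\nu=\lambda$. We also allow other values $\nu>0$.

\subsection{Computation and Tuning}\label{sec:tuning}

The objectives in \eqref{eq:K0} and \eqref{eq:LLA} are convex, piecewise linear-quadratic and bounded below, so their minima are attained. For $\gamma=0$ they are linear programs. Our results apply to every minimizer.

When a bound on the sparsity is known, Corollary~\ref{cor:opt} below prescribes $\lambda$ and $\kappa$. Otherwise we use the following \emph{hold-out rule}, which needs a second sample $(x_i',y_i')$ of size $n$, such as the other half of the cohort. On the first sample, compute \eqref{eq:K0} with $\gamma=0$ for $\kappa=0$ and for $\kappa=1$. Call the fits $\wh\beta^{[0]}$ and $\wh\beta^{[1]}$. If they agree, return that value. If not, let $\bar\beta$ be their midpoint, let $v$ be the unit vector along $\wh\beta^{[0]}-\wh\beta^{[1]}$, and set
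\[
Z=\frac1n\sum_{i=1}^n\{\tau-I(y_i'<x_i'^{\top}\bar\beta)\}\,x_i'^{\top}v .
\]
Return $\wh\beta^{[0]}$ if $Z>\lambda$ and $\wh\beta^{[1]}$ otherwise. This is selection by testing in the spirit of Birg\'e (2006), with the benefit of the doubt given to the prior.

\section{Theoretical Properties}\label{sec:theory}

We use the following conditions, which are implied by (A1)--(A3) of Wang et al.\ (2024).
\begin{itemize}
\item[(A1)] For every unit vector $v$, $E\exp\{(x\T v)^2/K^2\}\le2$ and $E(x\T v)^2\ge K^{-2}$.
\item[(A2)] Given $x$, the error $\ep$ has a density that is at most $\bar f$, is $\bar f'$-Lipschitz, and is at least $\underline f>0$ on $[-2,2]$.
\item[(A3)] $|S|\le s$ for an integer $1\le s\le d$.
\end{itemize}
All constants are positive and depend only on $\tau,K,\bar f,\bar f',\underline f$ and $a$. Numbered constants are fixed, while $C$ and $c$ may change between occurrences. In a hypothesis, $C$ is sufficiently large and $c$ is sufficiently small.

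Let $\eta>0$ be the constant of Lemma~\ref{lem:prior}. We measure the error of the prior by
\begin{equation}\label{eq:delta}
\delta^2=\min_{|O|\le\eta n}\ \frac1n\Big(\sum_{i\notin O}e_i^2+\gamma^2|O|\Big),\qquad e_i=y_i^p-x_i\T\beta_0+(2\tau-1)\gamma .
\end{equation}
Thus up to $\eta n$ predictions may be arbitrarily wrong, and each of them is counted as an error of size $\gamma$. The shift in $e_i$ appears because $\ell_\gamma$ is smallest at $-(2\tau-1)\gamma$. Put $\omega(t)=\min(1,t/\gamma)$, with $\omega\equiv1$ when $\gamma=0$; the same convention applies in \eqref{eq:R}. Finally, let $r=\lambda\sqrt s$ and fix any number
\[
r_0\ge\max\big\{\sqrt{s\log(ed/s)/n},\ \gamma^2\big\}.
\]
A larger $r_0$ gives a higher confidence level.

\begin{thm}\label{thm:upper}
Assume (A1)--(A3). There are constants $c_0,C_0$ such that, if $r_0\le c_0$, the following holds with probability at least $1-Ce^{-nr_0^2}$, simultaneously for all $y^p\in\mathbb R^n$, $\kappa$ and $\lambda$. Write $\wh u=\bK-\beta_0$. If $r\ge C_0(1+\kappa)r_0$, then
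\begin{itemize}
\item[(a)] $\|\wh u\|\le C\{r+\kappa\omega(\delta)\}$, provided that $r+\kappa\omega(\delta)\le c_0$;
\item[(b)] $\|\wh u\|\le C(\delta+\gamma r/\kappa)$, provided that $\kappa\ge C_0r$;
\item[(c)] $\|\wh u\|_1\le C\sqrt s\,\{1+\kappa\omega(\delta)/r\}\|\wh u\|$.
\end{itemize}
If instead $\gamma>0$, $r\ge C_0r_0$ and $\lambda\ge2\kappa\|\nabla h_\gamma^p(\beta_0)\|_\infty$, then (a) and (c) hold with $\delta$ replaced by $0$. So does (b) when $|y_i^p-x_i\T\beta_0|\le\gamma/2$ for all but $\eta n$ subjects.
\end{thm}

\begin{rmk}
The last two sentences of the theorem cover the setting of Theorem~1 of Wang et al.\ (2024), with $\|\nabla h_\gamma(\beta_0)\|_\infty$ replaced by the bound in their Lemma~3. For small $r$ they give the rates $\lambda\sqrt s$ and $\lambda s$ under none of the conditions \eqref{eq:old}.

When \eqref{eq:old} does hold, the rate improves. Suppose that $\wh\beta^p$ is fixed or has $O(s)$ nonzero entries. Then $\|\wh\beta^p-\beta_0\|_n\le C\|\wh\beta^p-\beta_0\|$ with high probability, so by Markov's inequality all but $\eta n$ prior errors are at most $\gamma/2$. Parts (a) and (b) give
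\[
\|\wh u\|\le \frac{Cr}{1+\kappa/\gamma},\qquad\text{whereas the earlier bound is at best}\qquad \frac{Cr}{1+\kappa}.
\]
For fixed $\zeta\in(0,1)$ the new bound is smaller by a factor of order $\gamma$.\footnote{The proof in Wang et al.\ (2024) applies the stated lower bound on $\lambda$ to $(1-\zeta)\lambda$. We therefore read their conclusion in the favorable form $C(1-\zeta)\lambda\sqrt s$.}

The first part of the theorem needs no gradient condition, which matters away from the median. With an intercept, even an exact prior has $\|\nabla h_\gamma^p(\beta_0)\|_\infty\ge|\tau-1/2|$. At $\tau=0.8$ the earlier conditions therefore force $\zeta\ll\gamma/\sqrt s$, and the earlier bound shows no gain in order.
\end{rmk}

\begin{cor}\label{cor:opt}
Assume (A1)--(A3) and $r_0\le c$. Take $\lambda=2C_0r_0/\sqrt s$ and $\kappa=2C_0^2r_0$. With probability at least $1-Ce^{-nr_0^2}$, for all $y^p\in\mathbb R^n$,
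\[
\|\bK-\beta_0\|+s^{-1/2}\|\bK-\beta_0\|_1\le C\min(\delta+\gamma,\ r_0).
\]
In particular, if $\gamma=0$ and all but $\eta n$ prior predictions are exact, then $\bK=\beta_0$.
\end{cor}

Uniformity in $y^p$ allows the prior to be built from the same data. For example, let $\tilde\beta$ be any estimator, and use its $s$ entries of largest magnitude as prior coefficients. This truncation at most doubles the error, so $\delta\le C\|\tilde\beta-\beta_0\|$ for $\gamma=0$, by (E2) below. KIQR then keeps the rate of $\tilde\beta$ and caps it at $r_0$. The next result treats the two-step procedure based on a prior set, with a LASSO penalty in the first step.

\begin{cor}\label{cor:set}
In Corollary~\ref{cor:opt} let $\gamma=0$. Fix a set $S_p$ and a number $t\ge\log(ed)$. Let $y_i^p=x_i\T\wh\beta^p$, where $\wh\beta^p$ minimizes $h_0(\beta)+3C_1\sqrt{t/n}\sum_{j\notin S_p}|\beta_j|$ and $C_1$ is the constant of Lemma~\ref{lem:event}. With probability at least $1-Ce^{-t}-Ce^{-nr_0^2}$,
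\[
\|\bK-\beta_0\|\le C\min\bigg\{\sqrt{\frac{|S_p|+(1+|S\setminus S_p|)\,t}{n}},\ r_0\bigg\}.
\]
\end{cor}

Three lemmas lead to Theorem~\ref{thm:upper}. To state them, fix a set $A\subset\{1,\dots,d\}$, an integer $k\ge1$ and a number $\varrho\ge\gamma^2$ with $n\varrho^2\ge|A|+k\log\{e\max(d/k,1)\}$. Define
\[
|u|_*=\frac{\varrho}{\sqrt k}\|u_{A^c}\|_1,\qquad T_q=\{u:\|u\|\le1,\ |u|_*\le q\varrho\},\quad q=1,2,\dots,
\]
\[
L(u)=h_\gamma(\beta_0+u)-h_\gamma(\beta_0),\qquad G(u)=h_\gamma^p(\beta_0+u)-h_\gamma^p(\beta_0).
\]
We write $P_n$ and $P$ for empirical and population means. The first two lemmas use standard tools: contraction as in Belloni and Chernozhukov (2011), and the small-ball method of Mendelson (2015). For least squares, Bellec et al.\ (2018) showed that the LASSO attains the factor $\log(ed/s)$.

\begin{lem}\label{lem:ep}
Assume (A1), and fix $q$ and $b>0$.
\begin{itemize}
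\item[(i)] The unit ball has a finite subset $\mathcal N_q$ with $\log|\mathcal N_q|\le3q^2n\varrho^2$ and $T_q\subset4\conv\mathcal N_q$.
\item[(ii)] Let $\phi(z,\ep)$ be $1$-Lipschitz in $z$ with $\phi(0,\ep)=0$. With probability at least $1-e^{-q^2n\varrho^2}$,
\[
\sup_{u\in bT_q}|(P_n-P)\phi(x\T u,\ep)|\le Cbq\varrho .
\]
\end{itemize}
\end{lem}

\begin{lem}\label{lem:event}
Assume (A1) and (A2). There are constants $C_1,C_2\ge1>c_1$ such that, if $\varrho\le c_1$, then with probability at least $1-Ce^{-n\varrho^2}$ the following hold for all $u\in\mathbb R^d$.
\begin{itemize}
\item[(E1)] $L(u)\ge-C_1(\varrho\|u\|+|u|_*)$.
\item[(E2)] $\|u\|_n\le C_1(\|u\|+|u|_*)$.
\item[(E3)] If $|u|_*\le c_1\|u\|$, then $|x_i\T u|\ge c_1\|u\|$ for at least $c_1n$ subjects.
\item[(E4)] If $L(u)+2C_1|u|_*\le m\|u\|$ for some $m\in[\varrho,c_1]$, then $|u|_*\le2m\|u\|$ and $\|u\|\le C_2m$.
\end{itemize}
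\end{lem}

\begin{lem}\label{lem:prior}
There are constants $\eta,c_3,C_3$ such that, on the event of Lemma~\ref{lem:event}, the following hold for all $y^p$ and $u$.
\begin{itemize}
\item[(i)] $G(u)\ge-\omega(\delta)\|u\|_n$.
\item[(ii)] If $|u|_*\le c_1\|u\|$ and $\|u\|\ge C_3\delta$, then $G(u)\ge c_3\|u\|\,\omega(\|u\|)$.
\item[(iii)] If $|u|_*\le c_1\|u\|$, $\gamma>0$, and $|y_i^p-x_i\T\beta_0|\le\gamma/2$ for all but $\eta n$ subjects, then $G(u)-\nabla h_\gamma^p(\beta_0)\T u\ge c_3\|u\|\,\omega(\|u\|)$.
\end{itemize}
\end{lem}

Our second theorem shows that the bounds of Theorem~\ref{thm:upper} are attained, for every design and error distribution allowed by the assumptions.

\begin{thm}\label{thm:lower}
Assume (A1)--(A3) with $|S|=s$, and $r_0\le c$. Fix $\kappa$ and $\lambda$ with $r\ge C(1+\kappa)r_0$, and suppose that $\beta_{\min}\ge r+\kappa$. Each of the following holds with probability at least $1-Ce^{-nr_0^2}$.
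\begin{itemize}
\item[(a)] If $\kappa\le cr$, then $\|\bK-\beta_0\|\ge cr$ for every $y^p$.
\item[(b)] Let $\kappa>0$, fix $\delta_0\ge0$, and put $v=-\sgn(\beta_0)/\sqrt s$. The prior $y_i^p=x_i\T(\beta_0+\delta_0v)-(2\tau-1)\gamma$ has $\delta\le C\delta_0$ and gives $\|\bK-\beta_0\|\ge cR(\delta_0)$.
\item[(c)] Let $\gamma=0$ and $y_i^p=x_i\T\beta_0$. Fix $\theta\in(0,1)$ with $\theta r\ge C(1+\kappa)r_0$, and define
\[
\kappa^*=\lambda\max_{\|u\|=1}\frac{-\sgn(\beta_0)\T u-\|u_{S^c}\|_1}{E\rho_\tau(-x\T u)} .
\]
If $\kappa\ge(1+\theta)\kappa^*$, then $\bK=\beta_0$. If $\kappa\le(1-\theta)\kappa^*$, then $\|\bK-\beta_0\|\ge c\theta^2r$.
\end{itemize}
\end{thm}

\begin{rmk}
Theorems~\ref{thm:upper} and~\ref{thm:lower} together give \eqref{eq:R}. They also show that, in this range of $\lambda$, only a weight $\kappa\asymp r$ can serve both good and bad priors. A weight of smaller order gains nothing from an exact prior. A weight of larger order lets a bad prior cause an error of order at least $\min(\kappa,1)$, so a fixed $\zeta>0$ can make KIQR inconsistent. Part (c) locates the transition for an exact prior. When $x\sim N(0,I_d)$ it lies at $\kappa^*=\lambda\sqrt{2\pi s}$, for every $\tau$.
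\end{rmk}

We next compare KIQR with all other estimators and consider unknown sparsity.

\begin{thm}\label{thm:adapt}
Let $\gamma=0$.
\begin{itemize}
\item[(a)] Assume (A1), and let $\ep$ be independent of $x$ and normal with variance one and $\tau$-quantile zero. Fix $\delta_0>0$ and $\beta^p$ with $\|\beta^p\|_0\le s/2$, and let $y_i^p=x_i\T\beta^p$. For every estimator $\wh\beta$ there is a $\beta_0$ with $\|\beta_0\|_0\le s$ and $\|\beta_0-\beta^p\|\le\delta_0$ such that
\[
P\Big(\|\wh\beta-\beta_0\|\ge c\min\big\{\delta_0,\sqrt{s\log(ed/s)/n}\big\}\Big)\ge0.15 .
\]
\item[(b)] Assume (A1)--(A3), and let the second sample be independent of the first sample and $y^p$ jointly. There is a constant $C_4$ such that, if $t\ge\log(ed)$, $st\le cn$ and $\lambda=C_4\sqrt{t/n}$, the hold-out rule has error at most $C\min\{\delta,\sqrt{st/n}\}$ with probability at least $1-Ce^{-t}$.
\item[(c)] Let $\tau=1/2$, $x\sim N(0,I_d)$, $d\ge2$, $s\le d^{1/3}$ and $b^2:=s\log d/(12n)\le1/2$. Consider independent errors $N(0,\sigma^2)$ with $\sigma^2\in[1/2,1]$. Every estimator $\wh\beta$ satisfies
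\[
P(\|\wh\beta-\beta_0\|\ge b/2)\ge(1-d^{-1/12})/2
\]
for some such $\sigma^2$ in one of two situations. Either $\beta_0$ is some $s$-sparse vector and the prior is exact, or $\beta_0=0$ and the prior is a certain randomized function of the data.
\end{itemize}
\end{thm}

\begin{rmk}
In the setting of part (a), (E2) gives $\delta\le C\delta_0$, so \eqref{eq:head} is minimax optimal. The proof of (a) is the usual packing argument; see Li et al.\ (2022) for related bounds. By (b) with $t\asymp\log(ed)$, this rate is reached without knowing $s$ or $\delta$ whenever $\log(ed/s)\asymp\log(ed)$. By (c), no estimator has error $C\min\{\delta,\sqrt{(|S|\vee1)\log(ed)/n}\}$ for all sparsities and all data-dependent priors. Hence the known $s$ of Corollary~\ref{cor:opt} and the independence in (b) cannot both be dropped. The obstruction is akin to the one for adaptive confidence sets (Nickl and van de Geer, 2013).
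\end{rmk}

We finally turn to the SCAD penalty. An oracle estimator $\wh\beta^{ora}$ is any minimizer of $h_\gamma+\kappa h_\gamma^p$ over vectors supported on $S$. Fix $r_S\ge\max(\sqrt{s/n},\gamma^2)$ and put
\[
r_1=r_S+\sqrt{\log(ed)/n},\qquad \xi=r_1+\kappa\omega(\delta)\le r_1+\kappa .
\]

\begin{thm}\label{thm:oracle}
Assume (A1)--(A3) with $|S|=s$. With probability at least $1-Ce^{-nr_S^2}$, the following hold for all $y^p$, $\tilde\beta$, $\nu$, $\kappa\le1$ and $\lambda$ such that $\xi\le c$ and $\lambda\ge C\xi$.
\begin{itemize}
\item[(a)] $\|\wh\beta^{ora}-\beta_0\|\le C\{r_S+\kappa\omega(\delta)\}$. If $\kappa\ge Cr_S$, then also $\|\wh\beta^{ora}-\beta_0\|\le C(\delta+\gamma r_S/\kappa)$.
\item[(b)] If $\|\tilde\beta-\beta_0\|_\infty\le\nu\le\beta_{\min}/(a+1)$, the minimizers in \eqref{eq:LLA} are exactly the oracle estimators.
\item[(c)] Let $\nu=\lambda$, $\beta_{\min}\ge C\lambda$ and $D_0:=\|\tilde\beta-\beta_0\|\le c$, and iterate \eqref{eq:LLA} from $\tilde\beta$. For every $j\ge2+\log_2\max(1,D_0/\lambda)$, the $j$th iterate is an oracle estimator and has support $S$.
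\end{itemize}
\end{thm}

\begin{rmk}
Theorem~2 of Wang et al.\ (2024) takes as hypotheses a rate for $\wh\beta^{ora}$ and a bound on the prior gradient at $\wh\beta^{ora}$. With their rate for the initial fit, it needs $\beta_{\min}\gg\sqrt{s\log(d\vee n)/n}$. Here neither hypothesis is needed. Start from the fit of Corollary~\ref{cor:opt}, and use $\gamma=0$, $\kappa\asymp r_S\asymp\sqrt{s/n}$ and $\lambda\asymp r_1$ in the updates. For every prior, parts (a) and (c) then give the exact support and an error of at most $C\min(\delta,\sqrt{s/n})$, once $\beta_{\min}\ge C\sqrt{(s+\log d)/n}$.

If a bound on $\delta$ is available for choosing $\nu$, part (b) needs only $\beta_{\min}\ge C\min(\delta+\gamma,r_0)$, which may be far below $n^{-1/2}$. The one-step argument follows Fan et al.\ (2014), and the contraction in (c) follows Zhang (2010) and Tan et al.\ (2022). With no prior and with a smoothed loss, the latter authors reach $\beta_{\min}\asymp\sqrt{\log d/n}$. We do not claim to improve that case.
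\end{rmk}

\begin{lem}\label{lem:score}
Assume (A1)--(A3). Let $\psi=\ell_\gamma'$ for $\gamma>0$ and $\psi(z)=\tau-I(z<0)$ for $\gamma=0$. With probability at least $1-e^{-nr_S^2}$, every $u$ supported on $S$ satisfies
\[
\|P_n\,x\,\psi(\ep-x\T u)\|_\infty\le C(r_1+\|u\|).
\]
\end{lem}

\section{Discussion}\label{sec:disc}

Two features of the check loss explain these results. Its slope is bounded, so a wrong prior adds at most a multiple of $\kappa$ to the error. It also has a corner, so an accurate prior holds the estimate in place once $\kappa$ exceeds the pull of the noise and the penalty. At $\kappa\asymp\lambda\sqrt s$ both effects operate together. Smoothing rounds the corner, and the resulting cost is the term $\gamma r/\kappa$ in \eqref{eq:R}, along with the shift in \eqref{eq:delta}.

The work is theoretical, and we have not optimized the constants, including the tolerated fraction $\eta$. The quantity $\delta$ does not credit a prior that is badly wrong in only a few coefficients. Such structure must be used in a preliminary fit, as in Corollary~\ref{cor:set}. We have also not analyzed the information criterion that Wang et al.\ (2024) use for tuning. Our bounds suggest that a grid for $\zeta$ should include values as small as $\lambda\sqrt s$.

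\appendix
\numberwithin{equation}{section}
\bigskip
\begin{center}{\Large\sc Supplementary Materials}\end{center}

\section{Theoretical Proof}

We begin with some facts about the two losses. Let $V$ be uniform on $[-1,1]$ and independent of the data. The function $\psi$ of Lemma~\ref{lem:score} equals $\tau-P(z<\gamma V)$. It is a subgradient of the convex function $\ell_\gamma$, and $|\psi|\le1$. Put
\[
\Delta(z\mid x)=-E\{\psi(\ep-z)\mid x\}=P(\ep<z+\gamma V\mid x)-\tau .
\]
By (A2), $EV=0$ and $\gamma\le1$,
\begin{equation}\label{eq:Delta}
|\Delta(0\mid x)|\le C\gamma^2,\qquad 0\le\Delta'(z\mid x)\le\bar f,\qquad \Delta'(z\mid x)\ge\underline f\ \text{ for }|z|\le1 .
\end{equation}
By (A1) and the Paley--Zygmund inequality, there are constants $a_0,p_0$ with
\begin{equation}\label{eq:PZ}
P(|x\T v|\ge2a_0)\ge p_0\quad\text{whenever }\|v\|=1 .
\end{equation}
Since $EL(u)=E\int_0^{x\T u}\Delta(z\mid x)\,dz$, these two displays give
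\begin{equation}\label{eq:EL}
c\min(\|u\|^2,1)-C\gamma^2\|u\|\le EL(u)\le C\|u\|^2+C\gamma^2\|u\| .
\end{equation}

Next let $\ell^\circ(z)=\ell_\gamma(z-(2\tau-1)\gamma)-\min\ell_\gamma$ and $\psi^\circ(z)=\psi(z-(2\tau-1)\gamma)$. For $\gamma>0$, $\psi^\circ(z)$ is $z/(2\gamma)$ clipped to $[\tau-1,\tau]$. Put $\varphi(t)=t\,\omega(t)$. Then for all $\gamma\in[0,1]$,
\begin{equation}\label{eq:lcirc}
G(u)=\frac1n\sum_i\{\ell^\circ(e_i-x_i\T u)-\ell^\circ(e_i)\},\qquad c\,\varphi(|z|)\le\ell^\circ(z)\le\varphi(|z|).
\end{equation}
The function $\varphi$ is increasing, and $\alpha^2\varphi(t)\le\varphi(\alpha t)\le\alpha\varphi(t)$ for $0\le\alpha\le1$.

\subsection{Proof of Theorem 1}

\noindent{\bf Proof of Theorem~\ref{thm:upper}.}
Work on the event of Lemma~\ref{lem:event} with $A=\emptyset$, $k=s$ and $\varrho=r_0$. This event does not involve $y^p$, $\kappa$ or $\lambda$. The vector $\wh u$ minimizes
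\[
F(u)=L(u)+\kappa G(u)+\lambda(\|\beta_0+u\|_1-\|\beta_0\|_1).
\]
Since $\|\beta_0+u\|_1-\|\beta_0\|_1\ge\|u\|_1-2\sqrt s\|u\|$, we have
\[
F(u)\ge\underline F(u):=L(u)+\kappa G(u)+\lambda\|u\|_1-2r\|u\| .
\]
The only property of $\wh u$ used below is $\underline F(\wh u)\le0$. We may assume $\wh u\ne0$.

Suppose that $r\ge C_0(1+\kappa)r_0$ with $C_0\ge4C_1$. As $\lambda\|u\|_1=(r/r_0)|u|_*$, we have $C_1(1+\kappa)|u|_*\le\lambda\|u\|_1/4$ and $C_1r_0\le r$. Put $m=2r+C_1\kappa\omega(\delta)$. For every $u$,
\begin{align}
\underline F(u)&\ge L(u)+\tfrac12\lambda\|u\|_1-m\|u\|,\label{eq:F1}\\
\underline F(u)&\ge\tfrac14\lambda\|u\|_1-(m+r)\|u\|,\label{eq:F2}\\
\underline F(u)&\ge\kappa G(u)+\tfrac34\lambda\|u\|_1-3r\|u\|.\label{eq:F3}
\end{align}
Here \eqref{eq:F1} uses Lemma~\ref{lem:prior}(i) and (E2), \eqref{eq:F2} follows from \eqref{eq:F1} and (E1), and \eqref{eq:F3} uses (E1) alone.

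By \eqref{eq:F1}, $L(\wh u)+2C_1|\wh u|_*\le m\|\wh u\|$. Under the condition in (a) we have $r_0\le m\le c_1$ if $c_0$ is small, so (E4) proves (a). By \eqref{eq:F2}, $\lambda\|\wh u\|_1\le4(m+r)\|\wh u\|$, which proves (c). It also gives
\[
|\wh u|_*\le\frac{4r_0}{r}(3r+C_1\kappa)\|\wh u\|\le(12r_0+4C_1/C_0)\|\wh u\|\le c_1\|\wh u\|
\]
for small $c_0$ and large $C_0$.

If $\|\wh u\|<C_3\delta$, then (b) holds. Otherwise Lemma~\ref{lem:prior}(ii) and \eqref{eq:F3} give
\begin{equation}\label{eq:key}
c_3\kappa\,\omega(\|\wh u\|)\le3r .
\end{equation}
Take $C_0>3/c_3$. Then $\kappa\ge C_0r$ forces $\omega(\|\wh u\|)<1$. Hence $\gamma>0$ and $\|\wh u\|\le3\gamma r/(c_3\kappa)$. This proves (b).

For the last assertion, let $G^\flat(u)=G(u)-\nabla h_\gamma^p(\beta_0)\T u$, which is nonnegative by convexity. The gradient condition, and then (E1), give
\[
\underline F(u)\ge L(u)+\kappa G^\flat(u)+\tfrac12\lambda\|u\|_1-2r\|u\|\ge\kappa G^\flat(u)+\tfrac14\lambda\|u\|_1-3r\|u\| .
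\]
So \eqref{eq:F1} and \eqref{eq:F2} hold with $m=2r$. This yields (a) and (c) with $\delta=0$, and also $|\wh u|_*\le12r_0\|\wh u\|\le c_1\|\wh u\|$. Under the additional hypothesis, Lemma~\ref{lem:prior}(iii) yields \eqref{eq:key}, and hence (b) with $\delta=0$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Lemma~\ref{lem:ep}.}
(i) Let $k'=q^2k$. For each set $J$ of size $\min(k',d)$, take a $1/2$-net of the unit ball of $\mathbb R^{A\cup J}$ with at most $5^{|A|+k'}$ points. That ball lies in twice the convex hull of the net. The union $\mathcal N_q$ of these nets satisfies
\[
\log|\mathcal N_q|\le k'\log\{e\max(d/k',1)\}+(|A|+k')\log5\le3q^2n\varrho^2 .
\]
Given $u\in T_q$, sort the entries in $A^c$ by decreasing magnitude, cut them into blocks of size $k'$, and attach $u_A$ to the first block. The Euclidean norms of the pieces sum to at most $\|u\|+\|u_{A^c}\|_1/\sqrt{k'}\le2$. Hence $u\in4\conv\mathcal N_q$.

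(ii) Let $Y$ be the supremum, and let $W=n^{-1}\sum_i\sigma_ix_i$ with independent random signs $\sigma_i$. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem~4.12) give $E\Phi(Y)\le E\Phi(4\sup_{u\in bT_q}|W\T u|)$ for every convex increasing $\Phi\ge0$. By (i) and (A1), for $\alpha>0$,
\[
Ee^{\alpha Y}\le\sum_{v\in\mathcal N_q}Ee^{16\alpha b|W\T v|}\le2\exp(3q^2n\varrho^2+C\alpha^2b^2/n).
\]
Apply Markov's inequality with $\alpha=nq\varrho/b$, noting that $n\varrho^2\ge1$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Lemma~\ref{lem:event}.}
(E1) By convexity, $L(u)\ge-P_n\psi(\ep)x\T u$. By \eqref{eq:Delta}, $|P\psi(\ep)x\T u|\le C\gamma^2\|u\|\le C\varrho\|u\|$. Apply Lemma~\ref{lem:ep}(ii) with $\phi(z,\ep)=\psi(\ep)z$ and $q=b=1$, and use $u/\max(\|u\|,|u|_*/\varrho)\in T_1$.

(E2) Take $q=\lceil1/\varrho\rceil$, so that $1\le q\varrho\le2$ and $\log|\mathcal N_q|\le12n$. For $\|v\|\le1$, (A1) gives $P(\|v\|_n^2>14K^2)\le2^ne^{-14n}$. Thus, with probability at least $1-e^{-n}$, the seminorm $\|\cdot\|_n$ is bounded by a constant on $\mathcal N_q$, and hence on $T_q$. Now use $u/\max(\|u\|,|u|_*)\in T_q$.

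(E3) Let $\phi(z)=\min\{(|z|-a_0)_+,a_0\}$. Then $\phi(z)\le a_0I(|z|\ge a_0)$, and $P\phi(x\T v)\ge a_0p_0$ for unit $v$ by \eqref{eq:PZ}. Take $q=\lceil c_1/\varrho\rceil$, so that $c_1\le q\varrho\le2c_1$. By Lemma~\ref{lem:ep}(ii), every unit $v$ with $|v|_*\le c_1$ satisfies
\[
P_nI(|x\T v|\ge a_0)\ge p_0-Cc_1/a_0 .
\]
Choose $c_1\le a_0$ so small that the right side is at least $c_1$.

(E4) Let $M$ be a large constant and $b_q=Mq\varrho$. Apply Lemma~\ref{lem:ep}(ii) to $\phi(z,\ep)=\ell_\gamma(\ep-z)-\ell_\gamma(\ep)$ with $b=b_q$, for every $q\ge1$. The failure probabilities sum to at most $2e^{-n\varrho^2}$. Together with \eqref{eq:EL}, this shows that for all $q$ with $b_q\le1$ and all unit $v\in T_q$,
\begin{equation}\label{eq:shell}
L(b_qv)\ge cb_q^2-Cq\varrho b_q\ge q\varrho b_q ,
\end{equation}
where the last step fixes $M$.

Now let $u\ne0$ and $m$ satisfy the hypothesis. By (E1), $C_1|u|_*\le(m+C_1\varrho)\|u\|$, so $|u|_*\le2m\|u\|$. Take $q=\lceil2m/\varrho\rceil$. Then $2m\le q\varrho\le3m$ and $v=u/\|u\|\in T_q$. Also $b_q\le1$ if $c_1\le1/(3M)$. If $\|u\|>b_q$, convexity and $L(0)=0$ give $L(b_qv)\le b_qL(u)/\|u\|\le mb_q$, contradicting \eqref{eq:shell}. Hence $\|u\|\le3Mm$. \hfill$\Box$

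\medskip
\noindent{\bf Proof of Lemma~\ref{lem:prior}.}
Let $O$ attain the minimum in \eqref{eq:delta}. We always have $|\psi^\circ|\le1$. For $\gamma>0$, $\psi^\circ$ is $1/\gamma$-Lipschitz and vanishes at zero. Using the first fact on $O$ and the second off $O$ gives $n^{-1}\sum_i\psi^\circ(e_i)^2\le\delta^2/\gamma^2$. Hence, for all $\gamma\in[0,1]$ and all $u$,
\begin{equation}\label{eq:pscore}
\Big\{\frac1n\sum_i\psi^\circ(e_i-x_i\T u)^2\Big\}^{1/2}\le\omega(\delta+\|u\|_n).
\end{equation}
By convexity, $G(u)\ge-n^{-1}\sum_i\psi^\circ(e_i)x_i\T u$. The Cauchy--Schwarz inequality and \eqref{eq:pscore} at zero prove (i).

For (ii), put $t=\|u\|$ and $z_i=x_i\T u$, and take $\eta\le c_1/2$ and $C_3\ge1$. For $i\notin O$ we use convexity in the form $\ell^\circ(e_i-z_i)\ge2\ell^\circ(-z_i/2)-\ell^\circ(-e_i)$. For $i\in O$ we use the Lipschitz property. With \eqref{eq:lcirc},
\[
G(u)\ge\frac2n\sum_{i\notin O}\ell^\circ(-z_i/2)-\frac2n\sum_{i\notin O}\varphi(|e_i|)-\frac1n\sum_{i\in O}|z_i| .
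\]
By (E3), at least $c_1n/2$ subjects outside $O$ have $|z_i|\ge c_1t$. So the first term is at least $c\varphi(t)$. Since $n^{-1}\sum_{i\notin O}e_i^2\le\delta^2$, the second term is at most $2\varphi(\delta)\le2\varphi(t)/C_3$ in absolute value.

For the third term, $|O|/n\le\eta$ and $\gamma^2|O|/n\le\delta^2\le t^2/C_3^2$. Therefore $\sqrt{|O|/n}\le(\sqrt\eta+1/C_3)\,\omega(t)$. By the Cauchy--Schwarz inequality and (E2), the third term is at most $2C_1(\sqrt\eta+1/C_3)\varphi(t)$ in absolute value. A small $\eta$ and a large $C_3$ give (ii).

For (iii), let $|w|\le\gamma/2$. Then $\ell_\gamma''=1/(2\gamma)$ on $(w-\gamma/2,w+\gamma/2)$. The convex function $z\mapsto\ell_\gamma(w-z)-\ell_\gamma(w)+\psi(w)z$ thus equals $z^2/(4\gamma)$ for $|z|\le\gamma/2$, and it is at least $\varphi(|z|)/8$ everywhere. For other $w$ it is nonnegative. Average over $w=y_i^p-x_i\T\beta_0$ and $z=z_i$. By (E3), at least $c_1n/2$ subjects have both $|w|\le\gamma/2$ and $|z|\ge c_1t$. This proves (iii). \hfill$\Box$

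\medskip
\noindent{\bf Proof of Corollaries~\ref{cor:opt} and~\ref{cor:set}.}
For small $r_0$, the stated tuning has $\kappa\le1$, $r\ge C_0(1+\kappa)r_0$, $\kappa=C_0r$ and $r+\kappa\le c_0$. Corollary~\ref{cor:opt} follows from Theorem~\ref{thm:upper}(a)--(c).

For Corollary~\ref{cor:set}, take $A=S_p$, $k=1+|S\setminus S_p|+\lceil|S_p|/t\rceil$ and $\varrho=\sqrt{2kt/n}$. Then $|u|_*=\sqrt{2t/n}\,\|u_{A^c}\|_1$. It suffices to show that $\min(\delta,r_0)\le C\varrho$, which is clear if $6C_1\varrho>c_1$. Otherwise, compare the first-step objective at $\wh\beta^p$ and at $\beta_0$. For $u=\wh\beta^p-\beta_0$ this gives
\[
L(u)+2C_1|u|_*\le6C_1\sqrt{t/n}\,\|u_{S\setminus S_p}\|_1\le6C_1\varrho\|u\| .
\]
By (E4) and (E2), $\delta\le\|u\|_n\le C\varrho$. \hfill$\Box$

\subsection{Proof of Theorem 2}

We work on the event used for Theorem~\ref{thm:upper}. In each lower bound we find a point at which $F$ is negative, and then use \eqref{eq:F2} or \eqref{eq:F3} to show that no point near zero does as well.

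Put $\Pi(u)=\sgn(\beta_0)\T u+\|u_{S^c}\|_1$. The penalty increment in $F(u)$ is at least $\lambda\Pi(u)$, with equality when $\|u\|\le\beta_{\min}$. Fix a unit vector $w\in T_2$ and $0<b\le\beta_{\min}$. By \eqref{eq:EL} and Lemma~\ref{lem:ep}(ii), with probability at least $1-e^{-nr_0^2}$,
\begin{equation}\label{eq:test}
F(bw)\le Cb^2+Cr_0b+\kappa G(bw)+b\lambda\Pi(w).
\end{equation}
The vector $v=-\sgn(\beta_0)/\sqrt s$ has $\lambda\Pi(v)=-r$, $|v|_*=r_0$ and $\|v\|_n\le C$. Below, $c'$ is a sufficiently small constant.

(a) Take $w=v$ and $b=c'r$. For every prior, $G(bv)\le b\|v\|_n\le Cb$. So \eqref{eq:test} gives $F(\wh u)\le F(bv)\le-rb/2$. By \eqref{eq:F2}, $F(\wh u)\ge-Cr\|\wh u\|$. Hence $\|\wh u\|\ge cb$.

(b) Here $e_i=\delta_0x_i\T v$, so $\delta\le C\delta_0$. We may assume $R(\delta_0)>0$. Put $b=c'R(\delta_0)$ and $H(\alpha)=P_n\ell^\circ(\alpha x\T v)$. Then $G(bv)=H(\delta_0-b)-H(\delta_0)$. The function $H$ is convex with $H(0)=0$. By \eqref{eq:lcirc}, (E2) and (E3),
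\[
c\varphi(|\alpha|)\le H(\alpha)\le C\varphi(|\alpha|).
\]

Suppose first that $\delta_0\ge\gamma r/\kappa$. Then $b\le2c'\delta_0\le\delta_0$, and convexity gives $G(bv)\le-(b/\delta_0)H(\delta_0)\le-cb\,\omega(\delta_0)$.

Suppose next that $\delta_0<\gamma r/\kappa$. Then $\gamma>0$, $\kappa\omega(\delta_0)\le r$ and $b\le2c'\gamma r/\kappa$. We have $G(bv)\le0$ if $b\le\delta_0$, and $G(bv)\le H(\delta_0-b)\le Cb^2/\gamma$ otherwise. So $\kappa G(bv)\le Cc'rb$.

In both cases $b\le c'\{r+\kappa\omega(\delta_0)\}$, and \eqref{eq:test} gives $F(bv)\le-cb\{r+\kappa\omega(\delta_0)\}$. By \eqref{eq:F2}, $F(\wh u)\ge-C\{r+\kappa\omega(\delta_0)\}\|\wh u\|$. Hence $\|\wh u\|\ge cb$.

(c) Now $G(u)=P_n\rho_\tau(-x\T u)\ge0$. Its mean $\bar G(u)$ is of order $\|u\|$, by (A1) and \eqref{eq:PZ}. The maximum of $-\lambda\Pi$ over unit vectors is $r$, so $\kappa^*\asymp r$. By Lemma~\ref{lem:ep}(ii) we may assume that $|G-\bar G|\le Cr_0$ on $T_4$.

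Let $\kappa\ge(1+\theta)\kappa^*$ and suppose that $\wh u\ne0$. By \eqref{eq:F3}, $\wh u/\|\wh u\|\in T_4$. Using (E1), the positive homogeneity of $G$, and $\lambda\Pi\ge-\kappa^*\bar G$, we get
\[
F(\wh u)\ge(\kappa-\kappa^*)\bar G(\wh u)-C(1+\kappa)r_0\|\wh u\|\ge\{c\theta r-C(1+\kappa)r_0\}\|\wh u\|>0 .
\]
This contradicts $F(\wh u)\le0$.

Let $\kappa\le(1-\theta)\kappa^*$, and let $w$ attain the maximum defining $\kappa^*$. Since $\Pi(w)<0$, we have $w\in T_2$. For $b=c'\theta r$, \eqref{eq:test} gives
\[
F(bw)\le b\{Cb+C(1+\kappa)r_0-(\kappa^*-\kappa)\bar G(w)\}\le-c\theta rb .
\]
By \eqref{eq:F3}, $F(\wh u)\ge-3r\|\wh u\|$. Hence $\|\wh u\|\ge c\theta^2r$. \hfill$\Box$

\subsection{Proof of Theorem 3}

(a) Let $k=\lceil s/2\rceil$. By the Varshamov--Gilbert bounds (Massart, 2007, Lemma~4.10 if $d\ge4k$ and Lemma~4.7 otherwise), the unit ball contains $N\ge2$ vectors $v_j$ that are $k$-sparse, are at mutual distance at least $1/2$, and satisfy $\log N\ge cs\log(ed/s)$.

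Let $b=c'\min\{\delta_0,\sqrt{s\log(ed/s)/n}\}$. The parameters $\beta^p+bv_j$ are $s$-sparse and lie within $\delta_0$ of $\beta^p$. The Kullback--Leibler divergences between their sample laws are at most $Cnb^2\le(\log N)/2$ for small $c'$. Birg\'e's form of Fano's lemma (Massart, 2007, Corollary~2.18) states that, if $N$ laws have pairwise divergences at most $\bar K$, then every test is correct with probability at most $\max\{2e/(2e+1),\bar K/\log N\}$ under one of them. An estimator with error below $b/4$ identifies $j$. Since $1/(2e+1)>0.15$, part (a) follows.

(b) Take $r_0=\sqrt{st/n}$ and $C_4\ge2C_0$, and put $u^{[j]}=\wh\beta^{[j]}-\beta_0$. Theorem~\ref{thm:upper}(a) with $\kappa=0$ and Theorem~\ref{thm:upper}(b) with $\kappa=1$ give
\[
\|u^{[0]}\|\le Cr_0,\qquad\|u^{[1]}\|\le C\delta .
\]
Let $D=\|u^{[0]}-u^{[1]}\|$. There is nothing more to prove if $D=0$. Otherwise condition on the first sample and $y^p$. The summands of $Z$ are bounded by $|x_i'^{\top}v|$, so by (A1) we have $|Z-EZ|\le\lambda$ with probability at least $1-2e^{-t}$ when $C_4$ is large.

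Let $\Psi(u)=E\{\Delta(x\T u\mid x)\,x\T v\}$, so that $EZ=-\Psi(\bar\beta-\beta_0)$. By \eqref{eq:Delta} and \eqref{eq:PZ}, $\Psi$ is $C$-Lipschitz. Moreover, for $\alpha>0$, both $\Psi(\alpha v)$ and $-\Psi(-\alpha v)$ are at least $c\min(\alpha,1)$. Since $\bar\beta-\beta_0=u^{[0]}-Dv/2=u^{[1]}+Dv/2$,
\[
c\min(D,1)-C\|u^{[0]}\|\le EZ\le C\|u^{[1]}\|-c\min(D,1).
\]

If $Z\le\lambda$, then $EZ\le2\lambda$ and so $\min(D,1)\le Cr_0<1$. The returned fit has error $\|u^{[1]}\|\le D+\|u^{[0]}\|\le Cr_0$, as required.

If $Z>\lambda$, then $EZ>0$ and so $\min(D,1)\le C\|u^{[1]}\|$. As $\|u^{[0]}\|\le1$, the returned fit has error $\|u^{[0]}\|\le\min(D,1)+\|u^{[1]}\|\le C\delta$, as required.

(c) We use the second-moment calculation for sparse detection with unknown variance (see Verzelen, 2012). Let $P_0$ be the sample law with $\beta_0=0$ and $\sigma^2=1$. For $|J|=s$, let $\beta^J$ have entries $b/\sqrt s$ on $J$ and zero elsewhere. Let $P_J$ be the sample law with $\beta_0=\beta^J$ and $\sigma^2=1-b^2$, and let $\bar P$ be the average of the $P_J$.

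By Mehler's formula, the likelihood ratio of one observation is $\sum_{l\ge0}b^lH_l(x\T\beta^J/b)H_l(y)$, where the $H_l$ are the orthonormal Hermite polynomials. The inner product of the ratios for $J$ and $J'$ is therefore $(1-b^2|J\cap J'|/s)^{-1}$. For independent uniform $J$ and $J'$,
\[
1+\chi^2(\bar P,P_0)=E\Big(1-\frac{b^2|J\cap J'|}{s}\Big)^{-n}\le E\,d^{|J\cap J'|/6}\le(1+sd^{-5/6})^s\le\exp(d^{-1/6}).
\]
Here we used $(1-z)^{-1}\le e^{2z}$ on $[0,1/2]$. We also used that a hypergeometric moment generating function is at most the corresponding binomial one (Hoeffding, 1963, Theorem~4). Hence the total variation distance between $\bar P$ and $P_0$ is at most $d^{-1/12}$.

Given the data, draw $\tilde J$ from the posterior distribution of $J$ in the mixture $\bar P$, and set $y_i^p=x_i\T\beta^{\tilde J}$. If the data follow $\bar P$, the data and $y^p$ have the same joint law as when $J$ is uniform, the data follow $P_J$, and the prior is exact. Applying the same randomization to $P_0$ and $\bar P$ does not increase their distance. Since $\|\beta^J\|=b$,
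\[
P_0(\|\wh\beta\|\ge b/2)+\max_JP_J(\|\wh\beta-\beta^J\|\ge b/2)\ge1-d^{-1/12},
\]
where the first probability uses the randomized prior and the second uses the exact prior. One of the two terms is at least half of the right side. \hfill$\Box$

\subsection{Proof of Theorem 4}

\noindent{\bf Proof of Theorem~\ref{thm:oracle}.}
(a) Consider the model that contains only the covariates in $S$. It satisfies (A1)--(A3) with $d=s$ and the same constants. In that model take $r_0=r_S$ and $r=2C_0r_S$, with penalty level $r/\sqrt s$. The vector $u^o=\wh\beta^{ora}-\beta_0$ satisfies $L(u^o)+\kappa G(u^o)\le0$ and $\|u^o\|_1\le\sqrt s\|u^o\|$. Hence $\underline F(u^o)\le0$, and the proof of Theorem~\ref{thm:upper} gives (a).

From now on we also work on the event of Lemma~\ref{lem:score}, and on that of Lemma~\ref{lem:event} with $A=S$, $k=1$ and $\varrho=r_1$. Thus $|u|_*=r_1\|u_{S^c}\|_1$.

(b) The weights are $0$ on $S$ and $\lambda$ off $S$. So the update minimizes $Q(u)=L(u)+\kappa G(u)+\lambda\|u_{S^c}\|_1$. By (E2), $\|u_S\|_n\le C\|u_S\|$ and $n^{-1}\sum_ix_{ij}^2\le C$ for every $j$. By Lemma~\ref{lem:score}, \eqref{eq:pscore} and the Cauchy--Schwarz inequality, $L+\kappa G$ has a subgradient at $u_S$ whose sup-norm is at most $\Xi(\|u_S\|)$, where
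\[
\Xi(t)=C\{r_1+t+\kappa\omega(\delta+t)\}.
\]
Consequently, for every $u$,
\begin{equation}\label{eq:drop}
Q(u)\ge Q(u_S)+\{\lambda-\Xi(\|u_S\|)\}\|u_{S^c}\|_1,\qquad Q(u_S)\ge Q(u^o).
\end{equation}

We claim that $\kappa\omega(\delta+\|u^o\|)\le C\{r_S+\kappa\omega(\delta)\}$. This is immediate if $\gamma=0$ or if $\kappa$ is below the threshold in (a). Otherwise it follows from the second bound in (a). With the first bound in (a), we obtain $\Xi(\|u^o\|)\le C\xi<\lambda$.

Since $\Xi$ is continuous, \eqref{eq:drop} shows that $Q(u)\ge Q(u^o)$ near $u^o$, with strict inequality when $u_{S^c}\ne0$. By convexity, $u^o$ is a global minimizer. If $u$ is another one, then $Q$ is constant on the segment from $u^o$ to $u$. This forces $u_{S^c}=0$, so $\beta_0+u$ is an oracle estimator.

(c) Let $M=4C_2$. We may assume that
\[
\beta_{\min}\ge(a+M)\lambda,\qquad\lambda\ge3C_1M\xi,\qquad2C_1C_2\xi\le c_1 .
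\]
Consider one update from a point with error $D\le c_1$. Put $B_1=\{j\notin S:w_j<\lambda\}$ and $B_2=\{j\in S:w_j>0\}$. The current error exceeds $\lambda$ in each coordinate of $B_1$, and it exceeds $M\lambda$ in each coordinate of $B_2$. So $\sqrt{|B_1|}\le D/\lambda$ and $\sqrt{|B_2|}\le D/(M\lambda)$. For every $u$,
\begin{align*}
\sum_jw_j(|\beta_{0j}+u_j|-|\beta_{0j}|)&\ge\frac\lambda M\big(\|u_{S^c}\|_1-\|u_{B_1}\|_1\big)-\lambda\|u_{B_2}\|_1\\
&\ge3C_1|u|_*-\frac{2D}{M}\|u\| .
\end{align*}
By Lemma~\ref{lem:prior}(i) and (E2), $\kappa G(u)\ge-C_1\xi\|u\|-C_1|u|_*$. The error $u$ of the update therefore satisfies
\[
L(u)+2C_1|u|_*\le m\|u\|,\qquad m=C_1\xi+2D/M\in[r_1,c_1].
\]
By (E4), $\|u\|\le C_1C_2\xi+D/2\le c_1$.

By induction, the $j$th iterate has error at most $2^{-j}D_0+2C_1C_2\xi$. This is at most $\lambda$ once $j\ge1+\log_2\max(1,D_0/\lambda)$. Part (b) then shows that every later iterate is an oracle estimator. Its error is at most $\lambda<\beta_{\min}$, so its support is $S$. \hfill$\Box$

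\medskip
\noindent{\bf Proof of Lemma~\ref{lem:score}.}
For each coordinate $j$, let $Y_j$ be the supremum of
\[
\big|(P_n-P)\,x_j\{\tau-I(\ep<x\T u+z)\}\big|
\]
over $z\in\mathbb R$ and $u$ supported on $S$. Here $x_j$ is the $j$th coordinate of $x$. The indicators are those of half-spaces in dimension at most $s+1$. Hence the class has envelope $|x_j|$ and, relative to that envelope, uniform $L_2$ covering numbers at most $(C/\alpha)^{Cs}$ at radius $\alpha$ (van der Vaart and Wellner, 1996, Theorem~2.6.4). Theorem~2.14.1 of the same book bounds $\sqrt n\,EY_j$ by a constant times the uniform entropy integral times the $L_2$ norm of the envelope. So $EY_j\le C\sqrt{s/n}$.

The $i$th increment of the Doob martingale of $Y_j$ is bounded in absolute value by $(|x_{ij}|+E|x_{ij}|)/n$. By (A1) it is conditionally sub-Gaussian with variance proxy $C/n^2$. Hence $P(Y_j>Cr_1)\le e^{-nr_1^2}$. A union bound gives $\max_jY_j\le Cr_1$ with probability at least $1-e^{-nr_S^2}$.

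Averaging over $z=\gamma V$ gives $\|(P_n-P)\,x\,\psi(\ep-x\T u)\|_\infty\le Cr_1$. Finally, \eqref{eq:Delta} and (A1) give $\|P\,x\,\psi(\ep-x\T u)\|_\infty\le C(\gamma^2+\|u\|)$. \hfill$\Box$

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt \parsep=0pt}
\small
\item Bai, R., Zhang, Y., Yang, H., and Zhu, Z. (2024). Transfer learning for high-dimensional quantile regression with distribution shift. arXiv:2411.19933.
\item Bellec, P. C., Lecu\'e, G., and Tsybakov, A. B. (2018). Slope meets Lasso: improved oracle bounds and optimality. \emph{Annals of Statistics}, 46, 3603--3642.
\item Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. \emph{Annals of Statistics}, 39, 82--130.
\item Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Annales de l'Institut Henri Poincar\'e (B)}, 42, 273--325.
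\item Duan, Y. and Wang, K. (2023). Adaptive and robust multi-task learning. \emph{Annals of Statistics}, 51, 2015--2039.
\item Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{Journal of the American Statistical Association}, 96, 1348--1360.
\item Fan, J., Xue, L., and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. \emph{Annals of Statistics}, 42, 819--849.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 13--30.
\item Huang, J., Wang, M., and Wu, Y. (2022). Estimation and inference for transfer learning with high-dimensional quantile regression. arXiv:2211.14578.
\item Jiang, Y., He, Y., and Zhang, H. (2016). Variable selection with prior information for generalized linear models via the prior LASSO method. \emph{Journal of the American Statistical Association}, 111, 355--376.
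\item Karmalkar, S. and Price, E. (2019). Compressed sensing with adversarial sparse noise via L1 regression. \emph{Symposium on Simplicity in Algorithms}. arXiv:1809.08055.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item Li, S., Cai, T. T., and Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. \emph{Journal of the Royal Statistical Society, Series B}, 84, 149--173.
\item Massart, P. (2007). \emph{Concentration Inequalities and Model Selection}. Springer.
\item Mendelson, S. (2015). Learning without concentration. \emph{Journal of the ACM}, 62, Article 21.
\item Nickl, R. and van de Geer, S. (2013). Confidence sets in sparse regression. \emph{Annals of Statistics}, 41, 2852--2876.
\item Tan, K. M., Wang, L., and Zhou, W.-X. (2022). High-dimensional quantile regression: convolution smoothing and concave regularization. \emph{Journal of the Royal Statistical Society, Series B}, 84, 205--233.
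\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. \emph{Electronic Journal of Statistics}, 6, 38--90.
\item Wang, J., Lian, H., Yu, Y., Zu, T., and Zhang, H. (2024). Identifying genetic variants for obesity: a Knowledge Integration Quantile Regression (KIQR) approach for ultra-high-dimensional data. arXiv:2406.12212.
\item Xing, X., Wang, Y., and Xu, W. (2026). Beyond source-level transfer: sample-level learning for high-dimensional quantile regression. arXiv:2610.09722.
\item Xu, F., Liang, W., Ma, S., and Zhang, Q. (2026). Adaptive multi-prior Lasso for high-dimensional generalized linear models. arXiv:2604.15070.
\item Zhang, T. (2010). Analysis of multi-stage convex relaxation for sparse regularization. \emph{Journal of Machine Learning Research}, 11, 1081--1107.
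\item Zhou, Y. (2026). Black-box assisted regression: phase transitions and minimax optimality. arXiv:2606.25743.
\item Zou, H. and Li, R. (2008). One-step sparse estimates in nonconcave penalized likelihood models. \emph{Annals of Statistics}, 36, 1509--1533.
\end{list}

\end{document}
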